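\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem*{assumption*}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\narr}{\mathrm{narr}}
\newcommand{\wide}{\mathrm{wide}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\spn}{span}

\title{A Short Proof of the Local Linear Recovery Guarantee\\ for Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide neural network can have many more parameters than the number of samples needed to identify the function it represents. Zhang, Zhang, Zhang and Bai made this precise through local linear recovery (LLR). They proved that a target expressible by a narrow deep network needs no more samples in a wider network than in the narrow one, and hence no more samples than the narrow network has parameters. Their proof goes through the critical points of the loss landscape. We give a direct proof of the full theorem, for every depth and every differentiable activation. We copy a neuron and give the copy zero outgoing weights. Changing any one parameter of the enlarged network then either does nothing or has the same effect as changing one parameter of the original, so the two networks have the same tangent functions. We also give a short proof that two-layer tanh networks attain the bound.
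\end{abstract}

\noindent\textbf{Keywords:} local linear recovery, optimistic sample size, overparameterization, tangent space.

\section{Introduction}

How many samples does a model need in order to identify a function that it can represent? For a linear model with independent basis functions, the answer is the number of parameters. For a deep neural network (DNN), the answer can depend on the target. \citet{llr} study this dependence by linearizing the network at a parameter point that represents the target. The target has a local linear recovery (LLR) guarantee if it is the only best fit to the data in the linearized model. The least number of samples for which this happens at some such point is the optimistic sample size $O(f^*)$. Their main theorem\footnote{Theorem 4 of that paper. Throughout, its statements and numbering are those of the arXiv version of June 2024.} says that if $f^*$ is expressible by a DNN with $M_\narr$ parameters, then every wider DNN satisfies
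\[
O_\wide(f^*)\le O_\narr(f^*)\le M_\narr .
\]

This paper derives the theorem from two facts: a neuron with zero outgoing weights can be deleted, and two neurons with equal incoming weights can be merged. We widen the network by a neuron to which both facts apply. If one of its outgoing weights is changed, it can still be merged. If any other parameter is changed, it can still be deleted. Every partial derivative of the wide network is therefore zero or a partial derivative of the narrow one, and we never need to calculate any of them.

The paper makes three contributions. (i) We prove the main theorem from the definitions, using Lemmas \ref{lem:count} and \ref{lem:copy} and no outside result. (ii) The same proof covers added channels in convolutional networks (CNNs), an extension that the original paper asserts without proof. (iii) We shorten the computation of the exact optimistic sample sizes of two-layer tanh networks. For CNNs with weight sharing the original formula needs a nondegeneracy hypothesis, which we supply.

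\section{Related works}

Optimistic sample sizes come from \citet{optimistic} and \citet{llr}. The proof of the upper bound in the latter has three stages. (i) LLR is characterized by the rank of an empirical tangent matrix. (ii) The Embedding Principle \citep{ep21,ep22} is invoked to map critical points of the narrow loss to critical points of the wide loss. Its proof follows features and error vectors through forward and backward propagation. (iii) Preservation of critical points for all labels is converted into an inclusion of matrix kernels, then into an inequality of empirical ranks, and then, by an infinite-data limit, into an inequality of model ranks. We keep the dimension count behind (i), in a shorter form. We replace (ii) and (iii) by the two identities \eqref{eq:delete} and \eqref{eq:merge} below.

The ways of widening a network without changing its output are well known \citep{fa00,net2net,semiflat,simsek}. Our two identities express what \citet{semiflat} call inactive propagation and unit replication, and our parameter point is the splitting embedding of \citet{ep21} with ratio zero. The effect of splitting on derivatives is also known. \citet[Lemma 3]{semiflat} obtain it for nonzero ratios after a linear change of coordinates, and \citet[Theorem 5.1]{sareen} give a scaling rule for the loss gradient under a general split. Thus neither the embedding nor the formula \eqref{eq:grad} is new. Our contribution is the route to the theorem. Where the two constructions meet, every coordinate line lies within one of them, so the formula needs no backpropagation or change of coordinates, and it transfers LLR directly.

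The exact values for two-layer networks rest on linear independence. \citet{sussmann} proved the independence of tanh neurons, and \citet{fuku96} included their derivatives, in the equivalent setting of the logistic sigmoid. Recent work treats higher derivatives \citep{bioli} and arbitrary depth \citep{grohs}. We prove the case that we need by looking at a complex pole, an idea taken from Fukumizu. \citet{llr} instead use Taylor coefficients, which handle more activations, and then derive rank formulas for networks with redundant neurons. We avoid those formulas by counting only the neurons that the target forces to be present.

\section{Theory of local linear recovery}

\subsection{Assumptions and definitions}

We work in the setting of \citet{llr}.

\begin{assumption*}
(i) The model $f(x;\theta)\in\R$, with $x\in\R^d$ and $\theta\in\R^M$, is differentiable in $\theta$. (ii) The target $f^*$ is expressible, that is, its target set $\mathcal{M}_{f^*}=\{\theta: f(\cdot;\theta)=f^*\}$ is nonempty. (iii) The loss satisfies $\ell(y,y')\ge0$, with equality exactly when $y=y'$.
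\end{assumption*}

\begin{definition}[LLR-guarantee]
The tangent space at $\theta$ is the function space
\[
\T_\theta=\spn\{\partial_{\theta_1}f(\cdot;\theta),\dots,\partial_{\theta_M}f(\cdot;\theta)\}.
\]
The target $f^*$ has an LLR-guarantee from the inputs $x_1,\dots,x_n$ if, for some $\theta\in\mathcal{M}_{f^*}$, it is the unique minimizer of $\sum_{i=1}^n\ell(\varphi(x_i),f^*(x_i))$ over $\varphi\in f^*+\T_\theta$.
\end{definition}

The minimizers are the functions that agree with $f^*$ on the inputs. Uniqueness therefore means that
\begin{equation}\label{eq:llr}
\text{no nonzero function in $\T_\theta$ vanishes at all of $x_1,\dots,x_n$.}
\end{equation}
In particular, the guarantee persists when inputs are added.

\begin{definition}[optimistic sample size]
$O(f^*)$ is the least $n\ge0$ such that $f^*$ has an LLR-guarantee from some $n$ inputs. When $O(f^*)<M$, the guarantee is said to hold at overparameterization.
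\end{definition}

\subsection{Counting samples}

The following dimension count is Theorem 1 of \citet{llr}.

\begin{lemma}[sample size and tangent dimension]\label{lem:count}
$O(f^*)=\min_{\theta\in\mathcal{M}_{f^*}}\dim\T_\theta\le M$.
\end{lemma}

\begin{proof}
Fix $\theta\in\mathcal{M}_{f^*}$. Condition \eqref{eq:llr} says that evaluation $\T_\theta\to\R^n$ is injective, which requires $n\ge\dim\T_\theta$. Conversely, start with no inputs. While some nonzero $h\in\T_\theta$ vanishes at all the chosen inputs, add an input at which $h\ne0$. Each addition strictly shrinks the subspace of $\T_\theta$ that vanishes at the inputs, so \eqref{eq:llr} holds after at most $\dim\T_\theta\le M$ steps.
\end{proof}

\section{Upper bounds of optimistic sample sizes for DNNs}

\subsection{DNNs and silent copies}

A fully-connected DNN of depth $L\ge2$, with positive widths $m_0=d,m_1,\dots,m_L=1$, computes
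\[
z^{[0]}=x,\qquad z^{[l]}=\sigma\big(W^{[l]}z^{[l-1]}+b^{[l]}\big)\quad(1\le l<L),\qquad f(x;\theta)=W^{[L]}z^{[L-1]}+b^{[L]}.
\]
Here $\sigma:\R\to\R$ is any differentiable function, applied entrywise, and $\theta$ collects the matrices $W^{[l]}\in\R^{m_l\times m_{l-1}}$ and the biases $b^{[l]}\in\R^{m_l}$. We also allow networks without biases. A \emph{wider} DNN is one obtained by adding one or more neurons to the hidden layers.

We add each neuron as a \emph{silent copy}: it has the incoming weights of an existing neuron in its layer, and its outgoing weights are zero.

\begin{lemma}[silent copy]\label{lem:copy}
Let the DNN $g$ be obtained from the DNN $f$ by adding one hidden neuron. For every parameter point $\theta$ of $f$, there is a parameter point $\theta'$ of $g$ with the same output function and the same tangent space.
\end{lemma}

\begin{proof}
Choose an old neuron in the enlarged layer. Write $\theta=(w,a,u)$, where $w$ consists of its incoming weights and any bias, $a$ of its outgoing weights, and $u$ of all other parameters. Let $v$ and $c$ be the incoming and outgoing parameters of the new neuron. The two neurons enter $g$ only through their contribution
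\[
a\,\sigma(w^\top z)+c\,\sigma(v^\top z)
\]
to the preactivation of the next layer. Here $z$ is the output of the previous layer, with a $1$ appended if there are biases. When $c=0$ the second term disappears, and when $v=w$ it merges with the first. Hence, for all values of the variables,
\begin{align}
g(x;w,a,u,v,0)&=f(x;w,a,u),\label{eq:delete}\\
g(x;w,a,u,w,c)&=f(x;w,a+c,u).\label{eq:merge}
\end{align}
Take $\theta'=(w,a,u,w,0)$, so that $g(\cdot;\theta')=f(\cdot;\theta)$. Differentiate \eqref{eq:delete} in $\theta$ and in $v$, and differentiate \eqref{eq:merge} in $c$. At $\theta'$ this gives
\begin{equation}\label{eq:grad}
\nabla_\theta g=\nabla_\theta f,\qquad \nabla_v g=0,\qquad \nabla_c g=\nabla_a f .
\end{equation}
The partial derivatives of $g$ are thus those of $f$, together with zeros and repetitions. They have the same span.
\end{proof}

\subsection{Upper bounding optimistic sample size via silent copies}

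\begin{thm}[upper bound for DNNs; \citealp{llr}]\label{thm:main}
Let $f^*$ be expressible by a DNN with $M_\narr$ parameters. Any inputs that give $f^*$ an LLR-guarantee in this DNN also do so in every wider DNN, and
\[
O_\wide(f^*)\le O_\narr(f^*)\le M_\narr .
\]
\end{thm}

\begin{proof}
Add the extra neurons one at a time. By Lemma \ref{lem:copy}, each narrow parameter point representing $f^*$ gives a wide one representing $f^*$ with the same tangent space. Condition \eqref{eq:llr} depends only on that space and the inputs. This proves the first assertion and the first inequality. The second inequality is Lemma \ref{lem:count}.
\end{proof}

\begin{cor}[recovery at overparameterization]
If $f^*$ is expressible by a DNN narrower than the given one, then $f^*$ has an LLR-guarantee at overparameterization in the given DNN.
\end{cor}

\begin{proof}
Adding a neuron adds parameters, so $O_\wide(f^*)\le M_\narr<M_\wide$.
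\end{proof}

\begin{rmk}[other architectures]
The architecture was used only to verify \eqref{eq:delete} and \eqref{eq:merge}. Both hold whenever the old and new units enter the network only through a sum $B(a,\phi(z;w))+B(c,\phi(z;v))$, with $B$ linear in its first argument. For a channel added to a CNN, $\phi$ computes the channel, including any channelwise differentiable pooling, and $B$ is the convolution or dense map that reads it. A neuron added to a hidden layer inside a residual branch also has this form. Theorem \ref{thm:main} therefore holds for these widenings, with the same proof.
\end{rmk}

\section{Optimistic sample sizes for two-layer tanh NNs}

The proof of the main theorem is complete, and we now show that its bound is attained. Every network representing the target must contain the target's neurons, and those neurons alone supply enough independent tangent functions.

\subsection{Theoretical preparation}

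\begin{prop}[independence of neurons and their derivatives]\label{prop:indep}
Let $w_1,\dots,w_k\in\R^d$ be nonzero and distinct up to sign. If $\alpha_j\in\R$ and $\beta_j\in\R^d$ satisfy
\begin{equation}\label{eq:relation}
\sum_{j=1}^k\Big(\alpha_j\tanh(w_j^\top x)+(\beta_j^\top x)\sech^2(w_j^\top x)\Big)=0\qquad\text{for all }x\in\R^d,
\end{equation}
then all $\alpha_j$ and $\beta_j$ are zero.
\end{prop}

\begin{proof}
Relabel so that $w_1$ has the largest Euclidean norm. By Cauchy--Schwarz, $|w_j^\top w_1|<w_1^\top w_1$ for $j>1$. So every $e$ in some ball around $w_1$ satisfies $w_1^\top e>0$ and $|w_j^\top e|<w_1^\top e$ for $j>1$.

Put $x=te$ in \eqref{eq:relation}. The left side is meromorphic in $t\in\mathbb{C}$ and zero for real $t$, so it is identically zero. The zeros of $\cosh$ nearest to the origin are $\pm\mathrm{i}\pi/2$, and they are simple. At $t=\mathrm{i}\pi/(2w_1^\top e)$, therefore, the terms with $j>1$ are holomorphic, $\tanh(tw_1^\top e)$ has a simple pole, and $t\sech^2(tw_1^\top e)$ has a double pole. This forces first $\beta_1^\top e=0$ and then $\alpha_1=0$. As $e$ ranges over a ball, $\beta_1=0$. Remove the first term and repeat.
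\end{proof}

\begin{cor}[every target neuron is present]\label{cor:present}
Suppose that $\sum_i a_i\tanh(w_i^\top x)=\sum_j a_j^*\tanh(w_j^{*\top}x)$ for all $x$, where the sums are finite and the $w_j^*$ are nonzero and distinct up to sign. For each $j$ with $a_j^*\ne0$, there is an $i$ with $w_i=\pm w_j^*$ and $a_i\ne0$.
\end{cor}

\begin{proof}
Discard the terms with $w_i=0$, and use the oddness of $\tanh$ to collect the terms whose weights agree up to sign. By Proposition \ref{prop:indep}, the resulting coefficient of $\tanh(w_j^{*\top}x)$ on the left is $a_j^*$.
\end{proof}

\subsection{Optimistic sample size estimates}

Consider the model $f(x;\theta)=\sum_{i=1}^m a_i\tanh(w_i^\top x)$, in which neuron $i$ reads a prescribed set $J_i$ of $q$ input coordinates. The entries of $w_i$ outside $J_i$ are fixed at zero. A fully-connected network has $q=d$. A CNN with $s\times s$ kernels and no weight sharing has $q=s^2$.

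\begin{thm}[two-layer tanh networks without weight sharing]\label{thm:two}
Let $f^*$ be expressible by this model, and let $k$ be the least number of terms in an expression $f^*(x)=\sum_{j=1}^k a_j^*\tanh(w_j^{*\top}x)$. Then $O(f^*)=k(q+1)$.
\end{thm}

\begin{proof}
By minimality, the $a_j^*$ are nonzero, and the $w_j^*$ are nonzero and distinct up to sign. Take any $\theta\in\mathcal{M}_{f^*}$. By Corollary \ref{cor:present}, we can select for each $j$ a neuron $i$ with $w_i=\pm w_j^*$ and $a_i\ne0$. The partial derivatives belonging to neuron $i$ are
\[
\tanh(w_i^\top x)\qquad\text{and}\qquad a_ix_r\sech^2(w_i^\top x)\quad(r\in J_i).
\]
Over the $k$ selected neurons these are independent by Proposition \ref{prop:indep}, so $\dim\T_\theta\ge k(q+1)$.

Now give the selected neurons the output weights $\pm a_j^*$, with the matching signs, and set $a_i=0$ and $w_i=0$ for all the others. This point represents $f^*$, and the partial derivatives of the other neurons vanish. Its tangent dimension is thus $k(q+1)$. Apply Lemma \ref{lem:count}.
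\end{proof}

For $q=d$ this is Theorem 5 of \citet{llr}. The value $k(d+1)$ is the parameter count of the narrowest network expressing $f^*$, so Theorem \ref{thm:main} is sharp. For $q=s^2$ it is their Theorem 7, with the active neurons counted after coinciding ones have been merged.

For weight sharing, let the input be an image $I\in\R^{d\times d}$, which has $P=(d+1-s)^2$ windows of size $s\times s$. For a kernel $K\in\R^{s\times s}$, let $K^{(p)}\in\R^{d\times d}$ equal $K$ on window $p$ and zero elsewhere. The $m$-kernel CNN is
\[
f(I;\theta)=\sum_{l=1}^m\sum_{p=1}^P a_{lp}\tanh\langle K_l^{(p)},I\rangle .
\]
Call two kernels \emph{equivalent} if, after extension by zero to $\mathbb{Z}^2$, they agree up to a translation and a sign. If $K_1,\dots,K_k$ are nonzero and pairwise inequivalent, then the $kP$ arrays $K_l^{(p)}$ are nonzero and distinct up to sign.

\begin{thm}[two-layer tanh CNNs with weight sharing]\label{thm:cnn}
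Suppose that $f^*$ is represented by $k\le m$ nonzero, pairwise inequivalent kernels, each with at least one nonzero output weight. Then $O(f^*)=k(s^2+P)$ in the $m$-kernel CNN.
\end{thm}

\begin{proof}
Setting the other $m-k$ kernels and their output weights to zero gives a point of $\mathcal{M}_{f^*}$ with tangent dimension at most $k(s^2+P)$.

Conversely, take any $\theta\in\mathcal{M}_{f^*}$. By Corollary \ref{cor:present}, each target kernel is equivalent to a kernel of $\theta$ that has a nonzero output weight. Number these kernels $K_1,\dots,K_k$. They are nonzero and pairwise inequivalent. A linear combination of their $k(s^2+P)$ partial derivatives, with coefficients $\alpha_{lp}\in\R$ and $B_l\in\R^{s\times s}$, is
\[
\sum_{l=1}^k\sum_{p=1}^P\Big(\alpha_{lp}\tanh\langle K_l^{(p)},I\rangle+a_{lp}\langle B_l^{(p)},I\rangle\sech^2\langle K_l^{(p)},I\rangle\Big).
\]
If it vanishes, Proposition \ref{prop:indep} gives $\alpha_{lp}=0$ and $a_{lp}B_l=0$ for all $l$ and $p$. For each $l$ some $a_{lp}$ is nonzero, so $B_l=0$. Hence $\dim\T_\theta\ge k(s^2+P)$, and Lemma \ref{lem:count} applies.
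\end{proof}

\begin{rmk}[the hypothesis on translations]
Theorem 6 of \citet{llr} states this formula for every target that needs exactly $k$ kernels. Theorem \ref{thm:cnn} covers such a target whenever, for example, those kernels have no zero entries, since equivalent kernels would then agree up to sign and could be merged. Some hypothesis is necessary. Take $d=3$, $s=2$, $m=2$ and $f^*(I)=\tanh I_{11}+\tanh I_{13}$, which is represented by the kernels
\[
K_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad K_2=\begin{pmatrix}0&1\\0&0\end{pmatrix}.
\]
One kernel does not suffice: by Corollary \ref{cor:present} it would be $\pm K_1$, which never reads $I_{13}$. However, the eight derivatives in the output weights give only the six functions $\tanh I_{ij}$ with $i\le2$ and $j\le3$. The kernels have eight entries in all, so $O(f^*)\le14$, whereas the formula gives $16$. This does not affect the upper bound.
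\end{rmk}

\section{Conclusion}

A silent copy of a neuron changes neither the output function of a network nor its tangent space. Together with a dimension count, this proves the LLR-guarantee at overparameterization for DNNs of every depth and every differentiable activation. For two-layer tanh networks, the neurons that the target forces to be present give the matching lower bound. Two questions are left open here: (i) the exact optimistic sample size of a CNN target whose kernels are translates of one another, and (ii) the conditions under which training reaches a point of the target set with the smallest tangent dimension.

\end{document}
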